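# Sign-In on a Line: A Short Proof of Sign Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Wrong parameter signs can prevent a sparse network from being trained from scratch. Gadhikar, Jacobs, Zhou and Burkholz showed that their reparameterization *Sign-In* repairs a wrong outer sign of a single ReLU neuron. Their proof uses an invariant cone, the stable manifold of a saddle, and the convergence of Riemannian gradient flows. We prove the full theorem without these tools. A balance equation makes the inner weight a positive function of the outer weight, which leaves a scalar differential equation with a single, attracting equilibrium. The argument also yields an exponential rate and the exact condition for sign recovery.

## 1 Introduction

Pruning at initialization (PaI) promises the savings of a sparse network throughout training, but it usually loses accuracy against methods that start dense. One obstacle is already visible when a single neuron $z\mapsto a\sigma(wz)$ has to learn the ReLU $\sigma(z)$. From a balanced initialization, gradient flow succeeds only if both $a$ and $w$ start positive (Gadhikar & Burkholz, 2024).

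Gadhikar et al. (2025) address this obstacle with *Sign-In*, which trains each weight as a product of two factors. Their main theorem (Theorem 5.2, restated with all hypotheses as Theorem A.1) says that a suitable scaling of the factors makes the initial sign of $a$ irrelevant. Only the sign of $w$ still matters.

The difficulty is the saddle at the origin. When $a=-w<0$, both weights shrink, and one has to show that $a$ passes through zero while $w$ stays away from it. The original proof does this by a qualitative study of the phase plane. We ask:

*Can the sign flip be read off from the equation of the trajectory?*

It can. The trajectory lies on the graph of an explicit function $w=h(a)$, and one inequality shows that $h$ is defined and positive on the whole real line. The graph therefore misses both the saddle and the kink of the ReLU. Along it, $a$ moves monotonically to the solution.

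**Contributions** 1) We give a short, self-contained proof of the *Sign-In* theorem under its original hypotheses. The proof treats both initial signs of $a$ at once and uses only elementary facts about differential equations. 2) With one more line, we obtain exponential decay of the loss. 3) We determine exactly when a wrong outer sign is repaired, for arbitrary scalings and without assuming balance.

## 2 Related Work

**Sign flips in a single neuron** The model comes from Gadhikar & Burkholz (2024), who solve the standard gradient flow by using balance to eliminate one weight. The only earlier proof of the *Sign-In* theorem that we know is the original one. Jacobs et al. (2025, Appendix E) adapt that argument to a related optimizer, HAM. Adnan et al. (2026) use balance equations to discuss when the outer weight can pass through zero under HAM, so the link between balance and sign flips is not new.

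**Balance equations** Gradient flow conserves differences of squared layer norms in homogeneous networks (Du et al., 2018), and Marcotte et al. (2024) study such laws for non-Euclidean flows. The conserved quantity that we use is the hyperbolic entropy case of the balance equation of Jacobs & Montúfar (2026, Lemma 3.1 and Table 1), who apply it to margin maximization. We verify it directly. Deriving an exponential rate from a conserved imbalance is also a known technique (Min et al., 2021).

**Deep diagonal networks** The closest argument to ours is that of Labarrière et al. (2024). For a product of scalar factors, they show that only a smallest factor can cross zero, and they express the other factors through it. Since *Sign-In* turns $aw$ into a product of four factors, their results offer another route to the positive half of the theorem. That route requires lifting the flow, identifying the smallest factor, and applying a Polyak–Łojasiewicz estimate. We perform the elimination directly on $(a,w)$ and need none of these steps. What we add to these works is the observation that one inequality, Eq. (4), reduces the positive half of the theorem to the sign of a scalar function.

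## 3 Sign-In for a Single Neuron

**Single neuron setting** We work in the one-dimensional setting of Gadhikar et al. (2025) and write $w$ for their $w_1$. Let $\sigma(x)=\max\{x,0\}$ and let $z_1,\dots,z_n$ be independent standard Gaussians. A teacher with $\tilde a>0$ provides the labels $\tilde a\,\sigma(z_i/\tilde a)=\sigma(z_i)$. Put $C_\pm:=\frac1n\sum_{i}\sigma(\pm z_i)^2$. Separating positive from negative inputs, the loss of the student $a\sigma(wz)$ is

$$
L(a,w):=\frac1{2n}\sum_{i=1}^n\big(a\sigma(wz_i)-\sigma(z_i)\big)^2
=\frac{C_+}{2}\big(1-a\sigma(w)\big)^2+\frac{C_-}{2}\,a^2\sigma(-w)^2. \tag{1}
$$

We have $C_+>0$ exactly when some $z_i$ is positive, which has probability $1-2^{-n}$.

**Sign-In dynamics** For inner scalings $\beta_1,\beta_2>0$, the *Sign-In* flow is

$$
\dot a=-\sqrt{a^2+\beta_1}\;\partial_aL,\qquad
\dot w=-\sqrt{w^2+\beta_2}\;\partial_wL,\qquad
(a_0,w_0)=(a_{\rm in},w_{\rm in}). \tag{2}
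$$

The initialization is *balanced* if $a_{\rm in}^2=w_{\rm in}^2$. The student *learns the target* if $(a_t,w_t)$ converges to a point with $w>0$ and $aw=1$. These are exactly the points at which $a\sigma(wz)=\sigma(z)$ for all $z$.

The convention at the kink does not matter. We allow any value $\sigma'(0)\in[0,1]$ and any locally absolutely continuous curve that satisfies Eq. (2) almost everywhere. By Eq. (1), the vector field is $O(|a|+|w|)$ near the origin. Grönwall's inequality thus shows that a solution at the origin stays there.

## 4 Sign Learning on a Line

The following statement holds for every balanced initialization, and hence for a random one.

**Theorem 4.1** (Sign-In recovers the outer sign; Gadhikar et al., 2025). *Let $\beta_1>\beta_2>0$, and let $(a_t,w_t)$ solve Eq. (2) from a balanced initialization. If $w_{\rm in}>0$, the student learns the target whenever $C_+>0$, an event of probability $1-2^{-n}$. If $w_{\rm in}\le0$, it does not learn the target, whatever the data.*

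**Proof.** We a) find a conserved quantity, b) solve for $w$, and c) follow the scalar equation for $a$. Step d) covers the failure case.

Suppose first that $w_{\rm in}>0$ and $C_+>0$. In the half-plane $w>0$, Eq. (2) is the smooth system

$$
\dot a=C_+\sqrt{a^2+\beta_1}\;w\,(1-aw),\qquad
\dot w=C_+\sqrt{w^2+\beta_2}\;a\,(1-aw). \tag{3}
$$

Let $[0,T)$ be the maximal interval on which the solution exists in this half-plane.

*a) A conserved quantity.* By Eq. (3), both $\sqrt{a^2+\beta_1}$ and $\sqrt{w^2+\beta_2}$ have time derivative $C_+aw(1-aw)$. Hence $\delta:=\sqrt{a_t^2+\beta_1}-\sqrt{w_t^2+\beta_2}$ is constant. Evaluating it at the balanced initialization gives

$$
\delta=\frac{\beta_1-\beta_2}{\sqrt{w_{\rm in}^2+\beta_1}+\sqrt{w_{\rm in}^2+\beta_2}}
<\frac{\beta_1-\beta_2}{\sqrt{\beta_1}+\sqrt{\beta_2}}
=\sqrt{\beta_1}-\sqrt{\beta_2}. \tag{4}
$$

*b) The trajectory is a graph.* By Eq. (4), $\sqrt{x^2+\beta_1}-\delta>\sqrt{\beta_2}$ for every real $x$. Therefore

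$$
h(x):=\sqrt{\big(\sqrt{x^2+\beta_1}-\delta\big)^2-\beta_2}
$$

is smooth and positive on $\mathbb R$, and increasing on $[0,\infty)$. By a), $w_t=h(a_t)$.

*c) The scalar equation.* Substituting into Eq. (3) leaves

$$
\dot a=C_+\sqrt{a^2+\beta_1}\;h(a)\,\big(1-a\,h(a)\big). \tag{5}
$$

The product $xh(x)$ is negative for $x<0$ and increases strictly from $0$ to $\infty$ on $[0,\infty)$. It thus equals $1$ at a single point $a_*>0$, and the right side of Eq. (5) has the sign of $a_*-a$. By uniqueness of solutions, $a_t$ cannot cross the equilibrium $a_*$. So $a_t$ is monotone and stays between $a_{\rm in}$ and $a_*$.

In particular, $(a_t,h(a_t))$ stays in a compact subset of the half-plane, which gives $T=\infty$. The limit of $a_t$ must be an equilibrium of Eq. (5), so it is $a_*$. Hence $(a_t,w_t)\to(a_*,1/a_*)$, and the student learns the target.

*d) The failure case.* If $w_{\rm in}=0$, balance places the flow at the origin, where it stays. If $w_{\rm in}<0$, then as long as $w<0$,

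$$
\dot a=-C_-\sqrt{a^2+\beta_1}\;w^2a,\qquad
\dot w=-C_-\sqrt{w^2+\beta_2}\;a^2w.
$$

Neither $|a|$ nor $|w|$ grows, so $|\dot w|\le K|w|$ for a constant $K$. The solution therefore exists for all time and satisfies $w_t\le w_{\rm in}e^{-Kt}<0$. In both cases $w_t\le 0$ for all $t$, so the student does not learn the target. $\square$

**Remark 4.2** (Exponential rate). In the successful case, $w_t\ge h(0)>0$ for all $t$. Eqs. (1) and (3) then give

$$
\dot L=-2C_+\Big(w^2\sqrt{a^2+\beta_1}+a^2\sqrt{w^2+\beta_2}\Big)L\le-\lambda L,
\qquad \lambda:=2C_+\sqrt{\beta_1}\,h(0)^2,
$$

so $L(a_t,w_t)\le e^{-\lambda t}L(a_{\rm in},w_{\rm in})$.

**One inequality replaces the phase plane** Table 1 compares the two proofs. The cone and the stable manifold served to keep the flow away from the kink and the saddle. Both of these lie on the line $w=0$, so the positivity of $h$ excludes them together. A general convergence theorem for gradient flows needs further hypotheses, such as a bounded trajectory, and it has to cope with a whole curve of minimizers. The graph of $h$ meets that curve only once, so monotonicity gives global existence and convergence in the same step.

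*Table 1: The steps of the two proofs for $w_{\rm in}>0$.*

| Task | Gadhikar et al. (2025) | This proof |
|---|---|---|
| Keep $w$ positive | Show entry into a cone for each sign of $a_{\rm in}$, then check the field on both boundary rays | Eq. (4) |
| Avoid the saddle | Linearize at the origin, compute the stable direction, and exclude the stable manifold from the cone | No further step |
| Converge | Invoke convergence of Riemannian gradient flows and classify the stationary points | Sign of the right side of Eq. (5) |

**The inequality is sharp** Steps a) to c) use balance and $\beta_1>\beta_2$ only to obtain Eq. (4). When the outer sign is wrong, this inequality is also necessary.

**Theorem 4.3** (Exact condition for sign recovery). *Let $\beta_1,\beta_2>0$, $C_+>0$ and $a_{\rm in}<0<w_{\rm in}$, with no balance assumption. The student learns the target if and only if*

$$
\sqrt{a_{\rm in}^2+\beta_1}-\sqrt{w_{\rm in}^2+\beta_2}<\sqrt{\beta_1}-\sqrt{\beta_2}. \tag{6}
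$$

**Proof.** See Appendix A. The idea is that, when Eq. (6) fails, the flow can meet the axis $a=0$ only at the origin.

For a balanced initialization, the two fractions in Eq. (4) show that Eq. (6) is equivalent to $\beta_1>\beta_2$. This proves that the ordering of the scalings is necessary, as Gadhikar et al. (2025) remark. For fixed $w_{\rm in}$, Eq. (6) fails once $a_{\rm in}$ is sufficiently negative. The balance assumption of Theorem 4.1 can therefore be relaxed, but it cannot be dropped.

## 5 Conclusion

We have reproved the *Sign-In* theorem from one conserved quantity, one inequality, and one scalar equation. With $\beta_1>\beta_2$, a balanced initialization with positive inner weight lies on a curve along which that weight never vanishes. The outer weight is then free to cross zero and converges monotonically. Like the original theorem, our result concerns one neuron with one input. With more inputs, a single balance equation no longer determines the trajectory.

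## A Proof of Theorem 4.3

Let $\delta$ be the left side of Eq. (6). If $\delta<\sqrt{\beta_1}-\sqrt{\beta_2}$, then steps a) to c) in the proof of Theorem 4.1 apply with Eq. (6) in place of Eq. (4), and the student learns the target.

Now suppose that $\delta\ge\sqrt{\beta_1}-\sqrt{\beta_2}$. By Eq. (1), $a\,\partial_aL=w\,\partial_wL$ on the whole plane. This includes the line $w=0$, where both sides vanish. Along any solution of Eq. (2), for almost every $t$,

$$
\frac{d}{dt}\Big(\sqrt{a^2+\beta_1}-\sqrt{w^2+\beta_2}\Big)=-a\,\partial_aL+w\,\partial_wL=0 .
$$

The difference of the square roots thus equals $\delta$ at all times. If $a_t=0$ for some $t$, then

$$
\sqrt{w_t^2+\beta_2}=\sqrt{\beta_1}-\delta\le\sqrt{\beta_2},
$$

which forces $w_t=0$. The flow is then at the origin and stays there. Since $a_{\rm in}<0$, it follows that $a_t\le0$ for all $t$. Every point that represents the target has $a>0$, so the student does not learn it. $\square$
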